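# On the exact rate of convergence of alternating minimization without bounded level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For general convex problems, the known $O(1/k)$ bounds for alternating minimization involve the radius of the initial level set. In this paper, the worst-case rate is determined when only the initial distance to a solution is controlled. The objective is the sum of a differentiable convex part and block-separable, non-smooth convex parts. The former is assumed to be smooth and strongly convex with respect to one block, with condition number $\kappa>1$. If this block is a Hilbert space, the worst-case error after $k$ iterations is of exact order $k^{-2\sqrt K/(1+K)}$, where $K=\kappa$ for $\kappa\le2$ and $K=\kappa+(\sqrt\kappa-\sqrt2)^2$ for $\kappa\ge 2$. In Banach spaces the exponent $1/(1+4\sqrt\kappa)$ is proved, which has the optimal order in $\kappa$. Moreover, the rate $O(1/k)$ is shown to fail for smooth unconstrained problems in $\ell_2\times\ell_2$ whose two block condition numbers are arbitrarily close to one.

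**Keywords** Convex optimization · Alternating minimization · Sublinear convergence · Worst-case rate · Unbounded level sets · Banach spaces

## 1 Introduction

*Alternating minimization* solves a two-block optimization problem by minimizing exactly over each block in turn. It needs no step size and lets existing solvers for the two subproblems be reused. It is therefore a standard decoupling strategy, e.g., for coupled partial differential equations.

For convex problems, its rate is commonly quoted as $O(1/k)$. Beck and Tetruashvili [3] and Beck [2] proved this rate in Euclidean spaces, with a constant governed by the smoother block. Both [4] extended it to Banach spaces and showed that the two half-steps contribute separately. Related bounds cover several blocks [8, 10] and majorization-minimization [15].

For general objectives, these bounds contain the radius of the initial level set. In finite dimensions, this radius can be arbitrarily large compared with the distance from the initial guess to a solution. In infinite dimensions, it can be infinite even if the solution is unique. The classical bound for gradient descent involves only the initial distance. Bounds of the latter kind are known for alternating minimization under quadratic coupling [5] and, in terms of a divergence, under the five-point property [6, 14]. They are also known for modified schemes with momentum [8, 9].

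The purpose of this work is to find the rate of the unmodified method in terms of the initial distance. We consider the model problem of [4] and drop the assumption on the level set (Sect. 2). Instead, we require that one of the two subproblems is well-posed, with condition number $\kappa$. The coupled problem may be arbitrarily degenerate. An algebraic rate then holds in every Banach space (Sect. 3). Our main result concerns a Hilbertian block and $\kappa>1$. The error is then $O(k^{-\vartheta(\kappa)})$, where

$$
\vartheta(\kappa):=\frac{2\sqrt K}{1+K},\qquad K:=\kappa+\big[\sqrt\kappa-\sqrt2\,\big]_+^2 \tag{1}
$$

and $[\cdot]_+$ is the positive part (Sect. 4). For every $\kappa>1$, this rate is attained by a single infinite-dimensional problem with a convex constraint on the other block (Sect. 5). For instance, $\vartheta(2)\approx0.943$, $\vartheta(8)\approx0.575$, and $\vartheta(\kappa)\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$. If the objective is smooth and both blocks have condition number $\kappa$, the exponent still cannot exceed $2\sqrt\kappa/(1+\kappa)$ (Sect. 6). The results are discussed in Sect. 7.

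Some ingredients have precedents. Balancing the growth of a norm against the decay of the error goes back to the analysis of the pure greedy algorithm by DeVore and Temlyakov [7]; see [13] for the sharp exponent of that algorithm. We use the interpolation inequality of Taylor, Hendrickx and Glineur [16]. Trajectories drifting through infinitely many directions appear in the counterexamples for alternating projections of Hundal [11] and of Bauschke and Tung [1].

## 2 Model problem and alternating minimization

Following [4], we consider

$$
\min\{H(x,y)\equiv f(x,y)+g_1(x)+g_2(y)\mid (x,y)\in\mathcal B_1\times\mathcal B_2\}, \tag{2}
$$

with the following properties:

- (P1) $\mathcal B_1,\mathcal B_2$ are real Banach spaces.
- (P2) The functions $g_i:\mathcal B_i\to\mathbb R\cup\{\infty\}$ are proper and convex.
- (P3) The function $f:\mathcal B_1\times\mathcal B_2\to\mathbb R$ is convex, and Fréchet differentiable at all points of $\mathcal B_1\times\operatorname{dom}g_2$.
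- (P4) Problem (2) has a solution $(x^*,y^*)$, with optimal value $H^*$.

---

**Algorithm 1** Alternating minimization

**Initialization:** Choose $x^0\in\operatorname{dom}g_1$ and $y^0\in\arg\min H(x^0,\cdot)$.

**General step:** For $k\ge0$, choose $x^{k+1}\in\arg\min H(\cdot,y^k)$ and then $y^{k+1}\in\arg\min H(x^{k+1},\cdot)$.

**Abbreviation:** $H^k:=H(x^k,y^k)$, $\ \Delta_k:=H^k-H^*$, $\ \delta_k:=H^k-H^{k+1}$, $\ R_0:=\|x^0-x^*\|$.

---

The upper bounds below apply whenever these minimizers exist. The only quantitative assumption concerns the first block.

- (A) There are $0<\sigma\le L$ such that, for all $x,h\in\mathcal B_1$ and $y\in\operatorname{dom}g_2$,
$$
\frac\sigma2\|h\|^2\le f(x+h,y)-f(x,y)-\langle\nabla_1f(x,y),h\rangle\le\frac L2\|h\|^2 . \tag{3}
$$

We set $\kappa:=L/\sigma$. Note that (3) is required on all of $\mathcal B_1$, not only on $\operatorname{dom}g_1$.

We collect some elementary consequences. Define

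$$
U_k(x):=f(x,y^k)+g_2(y^k),\qquad V(x):=\inf_y\{f(x,y)+g_2(y)\},\qquad F:=V+g_1-H^*,
$$

and $p_k:=\nabla U_k(x^k)$, $q_k:=\nabla U_k(x^{k+1})$. The function $F$ is convex and non-negative, with $F(x^*)=0$ and $F(x^k)=\Delta_k$. The optimality conditions of the two half-steps are $-\nabla_2f(x^k,y^k)\in\partial g_2(y^k)$ and $-q_k\in\partial g_1(x^{k+1})$. Together with the joint convexity of $f$, they give for all $x$ and $j,k\ge0$

$$
V(x^k)+\langle p_k,x-x^k\rangle\le V(x)\le U_j(x),\qquad V(x^k)=U_k(x^k), \tag{4}
$$

$$
g_1(x)\ge g_1(x^{k+1})-\langle q_k,x-x^{k+1}\rangle. \tag{5}
$$

By (3) and (5),

$$
H(x,y^k)\ge H^{k+1}+\frac\sigma2\|x-x^{k+1}\|^2. \tag{6}
$$

By (3) and (4), $U_k\le V+\frac L2\|\cdot-x^k\|^2$. Hence, for $s\in[0,1]$,

$$
H\big((1-s)x^k+sx^*,y^k\big)-H^*\le(1-s)\Delta_k+\frac L2s^2\|x^k-x^*\|^2. \tag{7}
$$

For $k=0$ and $s=1$, Eqs. (6) and (7) yield $\Delta_1+\frac\sigma2\|x^1-x^*\|^2\le\frac L2R_0^2$. This settles the case $R_0=0$. In the proofs of Sects. 3 and 4, we translate and rescale so that $x^*=0$ and $L=R_0=1$. Then

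$$
\|x^1\|^2\le\kappa,\qquad \Delta_k\le\tfrac12,\qquad\|x^{k+1}-x^k\|^2\le2\kappa\delta_k\qquad(k\ge1). \tag{8}
$$

Once $\Delta_k=0$, there is nothing left to prove, so we divide by $\Delta_k$ without further comment. Finally, for positive numbers $d_k,d_{k+1},c,r$, the convexity of $d\mapsto d^{-r}$ shows that

$$
d_k-d_{k+1}\ge c\,d_k^{1+r}\quad\Longrightarrow\quad d_{k+1}^{-r}\ge d_k^{-r}+cr. \tag{9}
$$

## 3 Sublinear convergence in the Banach space case

The iterates may move away from the solution, but the distance grows at most like a power of the inverse error. The argument is modeled on [7].

**Theorem 1 (Algebraic rate in Banach spaces)** *Assume (P1)–(P4) and (A). For all $k\ge1$, the iterates of Algorithm 1 satisfy*

$$
H^k-H^*\le\frac{LR_0^2}{2}\left(1+\frac{k-1}{\sqrt\kappa}\right)^{-1/(1+4\sqrt\kappa)}.
$$

**Proof** Let $\rho_1:=\sqrt\kappa$ and $\rho_{k+1}:=\rho_k+\|x^{k+1}-x^k\|$, so that $\rho_k\ge\max\{1,\|x^k\|\}$. Choosing $s=\Delta_k/\rho_k^2$ in (7) gives $\delta_k\ge\Delta_k^2/(2\rho_k^2)$. With (8), it follows that

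$$
\frac{\rho_{k+1}}{\rho_k}\le1+\frac{\sqrt{2\kappa\delta_k}}{\rho_k}\le1+2\sqrt\kappa\,\frac{\delta_k}{\Delta_k}\le\left(\frac{\Delta_k}{\Delta_{k+1}}\right)^{2\sqrt\kappa}.
$$

For $d_k:=2\Delta_k\le1$, we obtain $\rho_k^2\le\kappa d_k^{-4\sqrt\kappa}$ and thus $d_k-d_{k+1}\ge d_k^{2+4\sqrt\kappa}/(4\kappa)$. The assertion follows from (9) with $r=1+4\sqrt\kappa$. $\square$

## 4 Sublinear convergence in the Hilbert space case

In this section, $\mathcal B_1$ is a Hilbert space. For $\kappa=1$, Algorithm 1 is the proximal gradient method for $V+g_1$, whose rate $O(LR_0^2/k)$ is classical. We therefore assume $\kappa>1$. The letter $C$ denotes positive constants depending only on $\kappa$.

**Theorem 2 (Rate for a Hilbertian block)** *Assume (P1)–(P4) and (A) with $\kappa>1$, and let $\mathcal B_1$ be a Hilbert space. For all $k\ge1$, the iterates of Algorithm 1 satisfy*

$$
H^k-H^*\le C\,LR_0^2\,k^{-\vartheta(\kappa)},
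$$

*with $\vartheta(\kappa)$ as in (1) and $C$ depending only on $\kappa$.*

We first move the linear term $\langle\nabla_1f(x^*,y^*),x\rangle$ from $f$ to $g_1$. This changes neither the iterates nor (A). By the optimality conditions at $(x^*,y^*)$, the point $x^*=0$ then minimizes both $V$ and $g_1$. Hence

$$
\Delta_k\ge V(x^k)-V(0)\ge U_k(x^k)-U_k(x^k-p_k)\ge\tfrac12\|p_k\|^2. \tag{10}
$$

The proof rests on two lemmas. The first combines the descent of both half-steps, and it is the source of the number $K$ in (1).

**Lemma 1** *Under the assumptions of Theorem 2, there are $z_k,a_k,b_k\in\mathcal B_1$, $k\ge1$, such that*

$$
z_k-z_{k+1}=a_k+b_k,\qquad\|z_k-x^k\|\le C\sqrt{\Delta_k}, \tag{11a}
$$

$$
\delta_k\ge\|a_k\|^2+\frac{\|b_k\|^2}{K-1}, \tag{11b}
$$

$$
F(x)\ge\Delta_k+\langle a_k,x-x^k\rangle-C\delta_k\quad\text{for all }x. \tag{11c}
$$

**Proof** Let $M:=\kappa-1$. For all $x,x'$, with $p=\nabla U_k(x)$ and $p'=\nabla U_k(x')$, it holds [16]

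$$
U_k(x)\ge U_k(x')+\langle p',x-x'\rangle+\frac12\|p-p'\|^2+\frac1{2M}\|(x-p)-(x'-p')\|^2. \tag{12}
$$

This is the usual lower bound for a smooth convex function, applied to $U_k-\frac1{2\kappa}\|\cdot\|^2$. Abbreviate

$$
e:=x^k-x^{k+1},\quad G:=p_k-q_k,\quad h:=p_{k+1}-q_k,\quad w:=e-G,\quad Q:=\tfrac12\|G\|^2+\tfrac12\|h\|^2 .
$$

Let $\hat x$ be the minimizer of $U_k-\langle p_{k+1},\cdot\rangle$, and put $\hat w:=(\hat x-p_{k+1})-(x^{k+1}-q_k)$. By (4), the tangent of $U_k$ at $\hat x$ lies above $V(x^{k+1})+\langle p_{k+1},\cdot-x^{k+1}\rangle$. Applying (12) to the pairs $(x^k,x^{k+1})$, $(x^{k+1},\hat x)$ and $(x^k,\hat x)$ therefore gives

$$
\begin{aligned}
V(x^k)-U_k(x^{k+1})&\ge\langle q_k,e\rangle+\tfrac12\|G\|^2+\tfrac1{2M}\|w\|^2,\\
U_k(x^{k+1})-V(x^{k+1})&\ge\tfrac12\|h\|^2+\tfrac1{2M}\|\hat w\|^2,\\
V(x^k)-V(x^{k+1})&\ge\langle p_{k+1},e\rangle+\tfrac12\|G-h\|^2+\tfrac1{2M}\|w-\hat w\|^2.
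\end{aligned}
$$

By (5), $\delta_k\ge V(x^k)-V(x^{k+1})-\langle q_k,e\rangle$. The sum of the first two lines, and the third line, thus yield

$$
\delta_k\ge Q+\frac{\|w\|^2+\|\hat w\|^2}{2M},\qquad\delta_k\ge Q+\langle h,w\rangle+\frac{\|w-\hat w\|^2}{2M}.
$$

Adding (12) for $(x^k,x^{k+1})$ and $(x^{k+1},x^k)$ gives $0\ge\|w\|^2/M-\langle G,w\rangle$. We sum the last three inequalities with the weights $1-\lambda$, $\lambda$, $\lambda$, where $\lambda\in(0,1]$. Since $(1-\lambda)\|\hat w\|^2+\lambda\|w-\hat w\|^2\ge\lambda(1-\lambda)\|w\|^2$, we obtain

$$
\delta_k\ge Q+\lambda\langle h-G,w\rangle+A\|w\|^2,\qquad A:=\frac{1+2\lambda-\lambda^2}{2M}.
$$

With $a_k:=\frac12(G+h)$ and $b_k:=w+\frac\lambda{2A}(h-G)$, the right-hand side equals

$$
\|a_k\|^2+A\|b_k\|^2+\frac14\Big(1-\frac{\lambda^2}A\Big)\|h-G\|^2 .
$$

For $\kappa\le2$, choose $\lambda=1$, so that $A=1/(\kappa-1)\ge\lambda^2$. For $\kappa>2$, choose $\lambda=1/(\sqrt{2\kappa}-1)$, so that $A=\lambda^2$. In both cases $A=1/(K-1)$, which proves (11b).

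Next, set $z_k:=x^k-\frac12(1+\lambda/A)p_k$. Then (11a) follows from $h-G=p_{k+1}-p_k$ and (10).

Finally, add (5) to the first inequality of (4), once with index $k+1$ and once with index $k$. In the second case, use $V(x^k)-\langle p_k,e\rangle\ge V(x^{k+1})-\frac12\|e\|^2$, which follows from (3) and (4). This gives

$$
F(x)\ge\Delta_{k+1}+\langle h,x-x^{k+1}\rangle,\qquad F(x)\ge\Delta_{k+1}+\langle G,x-x^{k+1}\rangle-\tfrac12\|e\|^2.
$$

Averaging and using $\|e\|^2\le2\kappa\delta_k$ and $\|a_k\|^2\le\delta_k$ proves (11c). $\square$

The vectors $a_k$ may oscillate. The second lemma replaces them by gradients of Moreau envelopes of $F$ with a growing parameter. We write

$$
t:=\sqrt K-1,\qquad\omega_k:=k^{3/4}\delta_k+k^{-1/4}\Delta_k .
$$

**Lemma 2** *Under the assumptions of Theorem 2, there are $\gamma_k\in\mathcal B_1$ and $E_k\in\mathbb R$, $k\ge1$, such that*

$$
E_k-E_{k+1}\ge\|\gamma_k-b_k/t\|^2, \tag{13a}
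$$

$$
\max\{k^{-2},(1-Ck^{-3/4})\Delta_k\}\le E_k\le\Delta_k+C\omega_k+k^{-2}, \tag{13b}
$$

$$
\min\{\langle a_k,z_k\rangle,\langle\gamma_k,z_k\rangle\}\ge\Delta_k-C\omega_k. \tag{13c}
$$

**Proof** Let $F^*$ be the convex conjugate of $F$, and $\psi_k(\gamma):=\langle\gamma,z_k\rangle-F^*(\gamma)$. From $F(0)=0$, $F(x^k)=\Delta_k$ and Lemma 1, we have

$$
\psi_k(\gamma)\le\langle\gamma,z_k\rangle,\qquad\psi_k(\gamma)\le\Delta_k+C\|\gamma\|\sqrt{\Delta_k},\qquad\psi_k(a_k)\ge\Delta_k-C\sqrt{\delta_k\Delta_k}. \tag{14}
$$

Let $T_k:=k^{3/4}$. Denote by $\gamma_k$ the maximizer of the strongly concave, upper semicontinuous function $\psi_k-\frac{T_k}2\|\cdot\|^2$, and by $\phi_k$ its maximum. Note that $k^{1/4}\sqrt{\delta_k\Delta_k}\le\omega_k$. Testing with $a_k$ and using (14) gives

$$
\Delta_k-C\omega_k\le\phi_k\le(1+C/T_k)\Delta_k. \tag{15}
$$

Eqs. (14) and (15) imply (13c).

By optimality, $T_k\gamma_k$ is a supergradient of $\psi_k$ at $\gamma_k$. Hence

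$$
T_k\langle\gamma_k,\gamma_k-a_k\rangle\le\psi_k(\gamma_k)-\psi_k(a_k)\le C\sqrt{\Delta_k}\big(\|\gamma_k\|+\sqrt{\delta_k}\big).
$$

Since $\|a_k\|\le\sqrt{\delta_k}$, this first gives $\|\gamma_k\|\le C(\sqrt{\delta_k}+\sqrt{\Delta_k}/T_k)$. With $T_{k+1}-T_k\le k^{-1/4}$, it then gives

$$
\langle\gamma_k,\gamma_k-a_k\rangle\le C\omega_k/k,\qquad(T_{k+1}-T_k)\|\gamma_k\|^2\le C\omega_k/k. \tag{16}
$$

Testing the definition of $\phi_{k+1}$ with $\gamma_k$ now yields $\phi_k-\phi_{k+1}\le\langle\gamma_k,a_k+b_k\rangle+C\omega_k/k$.

Set $\nu:=2/t$, so that $(1+\nu)/(K-1)=1/t^2$. By (11b),

$$
\begin{aligned}
(1+\nu)\delta_k&-\nu(\phi_k-\phi_{k+1})+C\omega_k/k\\
&\ge(1+\nu)\|a_k\|^2+\|b_k\|^2/t^2-\nu\langle\gamma_k,a_k+b_k\rangle\\
&=\|\gamma_k-b_k/t\|^2+(1+\nu)\|a_k-\gamma_k\|^2-(2+\nu)\langle\gamma_k,\gamma_k-a_k\rangle .
\end{aligned}
$$

The last term is controlled by (16). Hence (13a) holds for

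$$
E_k:=(1+\nu)\Delta_k-\nu\phi_k+C_0\sum_{j\ge k}\frac{\omega_j}j+k^{-2},
$$

provided that $C_0=C_0(\kappa)$ is large enough. The series is at most $6k^{-1/4}\Delta_k$. By (15), we obtain the upper bound in (13b), as well as $E_k-k^{-2}\ge(1-C/T_k)\Delta_k$. The sequence $E_k-k^{-2}$ is non-increasing and eventually non-negative. It is therefore non-negative for all $k$, which completes (13b). $\square$

**Proof of Theorem 2** Write $-(a_k+b_k)=-a_k-t\gamma_k+t(\gamma_k-b_k/t)$, and note that $\|a_k+b_k\|^2\le C\delta_k$. Lemmas 1 and 2 give a constant $C_1=C_1(\kappa)$ with

$$
\|z_{k+1}\|^2-\|z_k\|^2\le-2(1+t)E_k+2t\|z_k\|\sqrt{E_k-E_{k+1}}+C_1\omega_k+Ck^{-2}.
$$

Let $\Psi_k:=1+\|z_k\|^2+C_1k^{3/4}\Delta_k$. Choose $k_0=k_0(\kappa)$ such that $\Delta_k\le2E_k$ and $4C_1k^{-1/4}\le1+t$ for all $k\ge k_0$. We have

$$
(k+1)^{3/4}\Delta_{k+1}-k^{3/4}\Delta_k\le-k^{3/4}\delta_k+k^{-1/4}\Delta_k .
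$$

Thus, for $k\ge k_0$, Young's inequality yields

$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\le-\big(2(1+t)-4C_1k^{-1/4}\big)E_k+2t\sqrt{\Psi_k(E_k-E_{k+1})}+Ck^{-2}\\
&\le\Big[(\alpha+Ck^{-1/4})\frac{E_k-E_{k+1}}{E_k}+Ck^{-2}\Big]\Psi_k,
\end{aligned}
$$

where

$$
\alpha:=\frac{t^2}{2(1+t)}=\frac1{\vartheta(\kappa)}-1 .
$$

With $l_k:=\log(E_{k_0}/E_k)$, it follows that

$$
\log\Psi_{k+1}-\log\Psi_k\le(\alpha+Ck^{-1/4})(l_{k+1}-l_k)+Ck^{-2}.
$$

By (8), (11a) and (13b), we have $\Psi_{k_0},E_{k_0}\le C$ and $0\le l_k\le C+2\log k$. Summation by parts therefore gives $\sum_{k\ge k_0}k^{-1/4}(l_{k+1}-l_k)\le C$. Consequently,

$$
\Psi_k\le CE_k^{-\alpha}\le C\Delta_k^{-\alpha}\qquad(k\ge k_0).
$$

On the other hand, (11c) with $x=0$ gives $\Delta_k\le\|a_k\|\|x^k\|+C\delta_k\le C\sqrt{\delta_k\Psi_k}$. Hence $\delta_k\ge\Delta_k^{2+\alpha}/C$ for $k\ge k_0$. The assertion follows from (9) with $r=1+\alpha$, together with $\Delta_k\le\frac12$. $\square$

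## 5 Sharpness of the rate

**Theorem 3 (The rate is attained)** *For every $\kappa>1$, there is a problem (2) in separable Hilbert spaces, satisfying (P1)–(P4) and (A) with $L=1$ and $\sigma=1/\kappa$, with the following properties.*

1. *It holds $g_1=0$, $g_2$ is the indicator function of a closed convex set, and $\nabla f$ is Lipschitz continuous on $\mathcal B_1\times\operatorname{dom}g_2$.*
2. *The solution is unique.*
3. *For a suitable $x^0$, all minimizers in Algorithm 1 exist and are unique, and $k^{\vartheta(\kappa)}(H^k-H^*)\to\sqrt K$, with $K$ as in (1).*

The iterates will follow an expanding spiral. For $\kappa>2$, an oscillation of period two is superimposed. From here on, $c$ and $C$ denote positive constants independent of the indices $n,j$ and of the starting index $N$.

### 5.1 An expanding spiral

In this subsection, $K>1$ is arbitrary. Set

$$
\theta:=\frac{2\sqrt K}{1+K},\qquad\beta:=\frac{1+\theta}2\in(\tfrac12,1),\qquad\mu:=\sqrt{\beta(1-\beta)} .
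$$

The smooth curve $v(\tau):=e^{-\tau^2/2}(\tau^i/\sqrt{i!})_{i\ge0}\in\ell_2$ satisfies $\langle v(s),v(\tau)\rangle=e^{-(s-\tau)^2/2}$. Thus $v(\tau)$ and $v'(\tau)$ are orthonormal, and all inner products $\langle v^{(i)}(\tau),v^{(l)}(\tau)\rangle$ are independent of $\tau$. For real $n\ge1$, with $v$ and $v'$ evaluated at $\mu\log n$, define

$$
\begin{aligned}
u(n)&:=\sqrt{K/(1-\beta)}\;n^{1-\beta}(1+n^{-1/2})\,v,\\
a(n)&:=n^{-\beta}\big(\sqrt{1-\beta}\,v-\sqrt\beta\,v'\big),\\
e(n)&:=-\sqrt K\,n^{-\beta}\big(\sqrt{1-\beta}\,v+\sqrt\beta\,v'\big),\\
w(n)&:=u(n)-u(n+1)-a(n+1).
\end{aligned}
$$

The $i$-th derivative of $u$ is $O(n^{1-\beta-i})$, and those of $a$ and $e$ are $O(n^{-\beta-i})$. Direct computation gives

$$
\|a\|^2=n^{-2\beta},\qquad\|e\|^2=Kn^{-2\beta},\qquad\langle a,e\rangle=\frac{2K}{1+K}n^{-2\beta}, \tag{17}
$$

$$
-u'(n)=(1+n^{-1/2})e(n)+\tfrac12\sqrt{K/(1-\beta)}\,n^{-1/2-\beta}v. \tag{18}
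$$

**Lemma 3** *It holds $\langle u(n),a(n)\rangle=\sqrt K\,n^{-\theta}(1+n^{-1/2})$, and for all $n,j\ge1$*

$$
D_{nj}:=\langle u(n),a(n)-a(j)\rangle\ge c\,n^{-1-2\beta}\min\{|j-n|,n\}^2. \tag{19}
$$

*For large $n$, it holds $cn^{-\beta}\le\|w(n)\|\le Cn^{-\beta}$, $\ \|w(n+1)\|/\|w(n)\|=1+O(1/n)$, and*

$$
\langle w(n),a(n)\rangle-\frac{\|w(n)\|^2}{K-1}\ge c\,n^{-1/2-2\beta}. \tag{20}
$$

**Proof** With $s:=\log(n/j)$, we have

$$
\langle u(n),a(j)\rangle=\sqrt K\,n^{1-2\beta}(1+n^{-1/2})\,(1-\beta s)\exp\big(\beta s-\mu^2s^2/2\big).
$$

Since $1-2\beta=-\theta$, the case $j=n$ gives the first claim. As $(1-\beta s)\exp(\beta s)\le1$, we get $D_{nj}\ge\sqrt Kn^{1-2\beta}(1-\exp(-\mu^2s^2/2))$. Now (19) follows from $|s|\ge\log(1+|j-n|/n)$.

Next, $w(n)=-u'(n)-a(n)+O(n^{-1-\beta})$ and $w'(n)=O(n^{-1-\beta})$. With (17) and (18), this gives the claims on $\|w(n)\|$.

The left-hand side of (20) equals $S(w+a)/(K-1)$, where

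$$
S(\xi):=(K+1)\langle a,\xi\rangle-K\|a\|^2-\|\xi\|^2 .
$$

By (17), $S(e)=0$ and $\langle\nabla S(e),e\rangle=0$. Moreover, $\langle\nabla S(e),v\rangle=\sqrt{1-\beta}\,(1+\sqrt K)^2n^{-\beta}$. Inserting (18) gives

$$
S(w+a)=\tfrac12\sqrt K(1+\sqrt K)^2n^{-1/2-2\beta}+O(n^{-1-2\beta}),
$$

which proves (20). $\square$

For distant indices, we will use the elementary bound

$$
n^{-\beta}\big(n^{-\beta}+j^{-\beta}\big)\le\frac2N\,n^{1-2\beta}\qquad(n,j\ge N). \tag{21}
$$

### 5.2 Proof of Theorem 3

Take $K$ from (1), so that $\theta=\vartheta(\kappa)$. Let $M:=\kappa-1$ and $m:=\max\{1,\sqrt{2\kappa}-1\}$. All indices are integers $n,j\ge N$, where $N$ is sufficiently large.

*Step 1: The oscillation.* In $\mathcal B_1:=\ell_2\times\mathbb R$, define

$$
\zeta_n:=(-1)^n\|w(n)\|\sqrt{\frac{(m-1)(1-n^{-3/4})}{m^3(m+1)}},\qquad a_n:=(a(n),\zeta_n),\qquad u_n:=\Big(u(n),\frac{m-1}2\zeta_n\Big).
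$$

Then $w_n:=u_n-u_{n+1}-a_{n+1}=(w(n),\tilde w_n)$ with $\tilde w_n=m\zeta_n(1+O(1/n))$. Put $W_n:=\|w_n\|^2/(2M)$. Let $\chi_n:=\tilde w_n^2/(m-1)$ if $\kappa>2$, and $\chi_n:=0$ otherwise. We claim that

$$
\langle w_n,a_n\rangle\ge2W_n,\qquad W_n-\chi_n\ge c\,n^{-3/4-2\beta}. \tag{22}
$$

For $\kappa\le2$, we have $\zeta_n=0$ and $M=K-1$, so (22) follows from Lemma 3. For $\kappa>2$, we have $K-1=m^2$ and $2M=m^2+2m-1$, and hence

$$
\frac1M-\Big(m-\frac{m^2}M\Big)\frac{m-1}{m^3(m+1)}=\frac1{m^2}.
$$

It follows that

$$
\begin{aligned}
\langle w_n,a_n\rangle-2W_n&=\langle w(n),a(n)\rangle-\frac{\|w(n)\|^2}{K-1}+O(n^{-3/4-2\beta}),\\
2M(W_n-\chi_n)&=\|w(n)\|^2-\frac{m(m+1)}{m-1}\tilde w_n^2=\|w(n)\|^2\big(n^{-3/4}+O(1/n)\big).
\end{aligned}
$$

Again, Lemma 3 gives (22).

*Step 2: The conjugate subproblems.* Let $\Theta_n:=\frac{m-1}4\zeta_n^2+n^{-4}>0$, and define on $\mathcal B_1$

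$$
\varphi_n(p):=\Theta_n+\langle u_n,p-a_n\rangle+\max_{0\le s\le1}\big\{s\,(2W_n-\langle w_n,p\rangle)-s^2W_n\big\}.
$$

This function is convex. Its gradient is $u_n-s(p)w_n$, where $s(p)$ is the projection of $1-\langle w_n,p\rangle/(2W_n)$ onto $[0,1]$. In particular, $\nabla\varphi_n$ is $M$-Lipschitz. We have $s(0)=1$, and $s(a_n)=0$ by (22). With $x_n:=u_n+a_n$, this gives

$$
\varphi_n(a_n)=\Theta_n,\qquad a_n+\nabla\varphi_n(a_n)=x_n,\qquad\nabla\varphi_n(0)=x_{n+1}. \tag{23}
$$

We claim that, in addition,

$$
\varphi_n(0)<0,\qquad\varphi_n(a_j)<\Theta_j\quad\text{for }j\ne n. \tag{24}
$$

The first inequality holds because $\varphi_n(0)=-\langle u(n),a(n)\rangle+O(n^{-2\beta})$.

For the second, set $\eta:=\langle w_n,a_n-a_j\rangle$ and $B:=\Theta_j-\Theta_n+\langle u_n,a_n-a_j\rangle$. By (22), $2W_n-\langle w_n,a_j\rangle\le\eta$. The maximum in the definition of $\varphi_n(a_j)$ is thus at most $\min\{|\eta|,\eta^2/(4W_n)\}$, and it suffices to show that this number is less than $B$. By (19), $D_{nj}\ge cn^{-3}$, so that

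$$
B=D_{nj}+\frac{m-1}4(\zeta_n-\zeta_j)^2+j^{-4}-n^{-4}\ \ge\ \frac12D_{nj}+\frac{m-1}4(\zeta_n-\zeta_j)^2>0 .
$$

If $|j-n|>n/2$, then $|\eta|\le Cn^{1-2\beta}/N<B$ by (19) and (21).

If $|j-n|\le n/2$, then $\|a(n)-a(j)\|\le Cn^{-1-\beta}|j-n|$. With (19), this yields $\langle w(n),a(n)-a(j)\rangle^2\le Cn^{-1-2\beta}D_{nj}$. We apply the Cauchy–Schwarz inequality to the two terms of $\eta=\langle w(n),a(n)-a(j)\rangle+\tilde w_n(\zeta_n-\zeta_j)$ and use (22):

$$
\eta^2\le4\big(Cn^{-1-2\beta}+\chi_n\big)B<4W_nB .
$$

This proves (24).

*Step 3: The objective.* Let $\mathcal B_2:=\ell_2(\{N,N+1,\dots\})$. Since $|\varphi_n(0)|\le C$ and $\|\nabla\varphi_n\|\le C\sqrt n$, the map $\Phi(p):=(n^{-2}\varphi_n(p))_{n\ge N}$ is Lipschitz continuous from $\mathcal B_1$ to $\mathcal B_2$. Define

$$
f(x,y):=\sup_{p\in\mathcal B_1}\Big\{\langle p,x\rangle-\frac12\|p\|^2-\langle y,\Phi(p)\rangle\Big\}. \tag{25}
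$$

Let $g_1:=0$, and let $g_2$ be the indicator function of

$$
Y:=\Big\{y\in\mathcal B_2\ \Big|\ y_n\ge0,\ \sum_n n^{-2}y_n\le1\Big\}.
$$

The function $f$ is finite and, as a supremum of affine functions, convex. For $y\in Y$, the function $\frac12\|\cdot\|^2+\langle y,\Phi(\cdot)\rangle$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Its conjugate $f(\cdot,y)$ thus satisfies (A) with $L=1$ and $\sigma=1/\kappa$.

For $y$ within a small fixed distance of $Y$, the expression in (25) is still $\frac12$-strongly concave in $p$. Its $p$-gradient is Lipschitz continuous in $(x,y)$, uniformly in $p$. Hence the maximizer $p=p(x,y)$ is Lipschitz continuous, and so is the subgradient $(p,-\Phi(p))$ of $f$. It follows that $f$ is Fréchet differentiable near $\mathcal B_1\times Y$, with Lipschitz continuous gradient.

Testing (25) with $p=0$ and using (24) shows that $H(x,y)>0$ for $y\in Y\setminus\{0\}$. Moreover, $H(x,0)=\frac12\|x\|^2$. So the origin is the unique solution, and $H^*=0$.

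*Step 4: The iterates.* Let $y^{(n)}\in Y$ have the entry $n^2$ at position $n$ and zeros elsewhere. For $y\in Y$, testing (25) with $p=a_n$ gives

$$
f(x_n,y)\ge\langle a_n,x_n\rangle-\tfrac12\|a_n\|^2-\sum_jj^{-2}y_j\varphi_j(a_n)\ge\langle a_n,x_n\rangle-\tfrac12\|a_n\|^2-\Theta_n .
$$

By (24) and $\Theta_n>0$, the second inequality is strict unless $y=y^{(n)}$. By (23), both are equalities for $y=y^{(n)}$. Hence $y^{(n)}$ is the unique minimizer of $H(x_n,\cdot)$.

The function $H(\cdot,y^{(n)})$ is the conjugate of $\frac12\|\cdot\|^2+\varphi_n$. Its unique minimizer is $\nabla\varphi_n(0)=x_{n+1}$.

Starting from $x^0=x_N$, Algorithm 1 therefore generates $(x^k,y^k)=(x_n,y^{(n)})$ with $n=N+k$. Its value is $H^k=\langle u(n),a(n)\rangle+O(n^{-2\beta})$, and Lemma 3 concludes the proof. $\square$

**Remark 1 (Euclidean spaces)** Fix $k$. Keep only the coordinates $N\le n\le N+k$ of $y$, and restrict $x$ and $p$ to the span of $u_n,a_n$, $N\le n\le N+k+1$. The first $k$ iterations are unchanged. The resulting problem has dimension at most $3k+5$ and compact level sets, and its initial distance to the solution does not depend on $k$. Thus Theorem 2 is also sharp as a dimension-independent bound in the Euclidean setting of [2].

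## 6 A smooth example with two well-conditioned blocks

The loss of the rate $O(1/k)$ is caused neither by the constraint nor by a degenerate second block.

**Theorem 4 (Slow convergence for smooth problems)** *Let $\kappa>1$ and $\frac{2\sqrt\kappa}{1+\kappa}<\theta<1$. There is a convex function $H=f:\ell_2\times\ell_2\to\mathbb R$ with Lipschitz continuous gradient, which attains its minimum and satisfies (A) in each of the two blocks with $L/\sigma=\kappa$, such that, for a suitable $x^0$, $k^\theta(H^k-H^*)$ converges to a positive limit.*

**Proof** Choose $K\in(1,\kappa)$ with $\theta=2\sqrt K/(1+K)$, and take $u,a,e$ from Sect. 5.1. Fix $\sigma\in(1/\kappa,1/K)$ and put $\varepsilon:=\kappa\sigma-1>0$. With a constant $\chi$ to be specified, define

$$
\begin{gathered}
z:=u+\chi a,\qquad d(n):=z(n)-z(n+1),\\
b:=a-\sigma d,\qquad h:=\frac{d-a}{1-\sigma},\qquad\rho:=\Big(2\chi-\frac1\varepsilon\Big)a-d.
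\end{gathered}
$$

By (18), $d=e+o(n^{-\beta})$, $d'=e'+o(n^{-1-\beta})$ and $d''=O(n^{-2-\beta})$. By (17), $\langle e-a,a-e/K\rangle=0$ and $\langle e-a,e\rangle\ge cn^{-2\beta}$. As $\sigma<1/K$, it follows for large $n$ that

$$
\langle h(n),b(n)\rangle\ge c\,n^{-2\beta}. \tag{26}
$$

Let $\Gamma_n(j):=\langle\rho(n),a(j)\rangle+\langle h(n),b(j)\rangle$ for real $j\ge1$. The inner products of $a,e$ with $a',e'$ are constant multiples of $n^{-1-2\beta}$, and $\langle a,a'\rangle=-\beta n^{-1-2\beta}$. Hence

$$
\Gamma_n'(n)=(c_0-2\beta\chi+o(1))\,n^{-1-2\beta},
$$

with $c_0\in\mathbb R$ independent of $\chi$. We choose $\chi:=c_0/(2\beta)$.

Let $N$ be large and even. For integers $n,j\ge N$, define linear functionals and points in $\ell_2\times\ell_2$ by

$$
A_j(\xi,\eta):=\langle a(j),\xi\rangle+(-1)^j\langle b(j),\eta\rangle,\qquad\pi_n:=\big(2u(n)+\rho(n),\,(-1)^nh(n)\big).
$$

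Then $A_n(\pi_n)=2\langle u(n),a(n)\rangle+O(n^{-2\beta})>0$, and

$$
A_n(\pi_n)-A_j(\pi_n)=2D_{nj}+\Gamma_n(n)-\Gamma_n(j)+\big(1-(-1)^{n+j}\big)\langle h(n),b(j)\rangle. \tag{27}
$$

For $|j-n|>n/2$, this is positive by (19) and (21). For $1\le|j-n|\le n/2$, Eq. (26) and Young's inequality give

$$
\langle h(n),b(j)\rangle\ge cn^{-2\beta}-Cn^{-1-2\beta}|j-n|\ge-Cn^{-2-2\beta}(j-n)^2 .
$$

By (19) and Taylor expansion of $\Gamma_n$, the difference (27) is then at least

$$
n^{-1-2\beta}\big[c\,(j-n)^2-o(1)\,|j-n|-C(j-n)^2/n\big]>0 .
$$

Thus the Lipschitz continuous convex function $P:=\max\{0,\sup_{j\ge N}A_j\}$ has the subgradient $(a(n),(-1)^nb(n))$ at $\pi_n$.

Now define

$$
H(x,y):=\frac\sigma2\|x-y\|^2+\min_{\xi,\eta}\Big\{P(\xi,\eta)+\frac\varepsilon2\|x+y-\xi\|^2+\frac{1-\sigma}2\|x-y-\eta\|^2\Big\}.
$$

The second term is a Moreau envelope composed with a linear map. So $H$ is convex with Lipschitz continuous gradient. In each block, it satisfies (3) with $\sigma$ and $L=1+\varepsilon=\kappa\sigma$. Moreover, $H\ge0=H(0,0)$.

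Let $Z_n:=(z(n),z(n+1))$ for even $n$, and $Z_n:=(z(n+1),z(n))$ for odd $n$. For $(x,y)=Z_n$ and $(\xi,\eta)=\pi_n$, we have

$$
\varepsilon(x+y-\xi)=a(n),\qquad(1-\sigma)(x-y-\eta)=(-1)^nb(n).
$$

Hence $\pi_n$ is the inner minimizer at $Z_n$. Since $\sigma d+b=a$, it follows that

$$
\nabla H(Z_n)=\big((1+(-1)^n)\,a(n),\ (1-(-1)^n)\,a(n)\big).
$$

So $Z_n$ is optimal in the block containing $z(n+1)$, and block minimizers are unique by strong convexity. Starting from $x^0=z(N)$, Algorithm 1 generates $(x^k,y^k)=Z_{N+2k}$. Finally, $H(Z_n)=A_n(\pi_n)+O(n^{-2\beta})\sim2\sqrt K\,n^{-\theta}$. $\square$

## 7 Discussion and concluding remarks

We have determined the worst-case rate of alternating minimization in terms of the initial distance, for convex problems with one smooth and strongly convex Hilbertian block. To our knowledge, both the rate and the matching example are new. The level-set radius in the $O(1/k)$ bounds of [2–4] cannot be replaced by the initial distance. Once the radius is removed, the conditioning of the subproblem enters the exponent. Since $\vartheta(\kappa)\to0$, block smoothness alone guarantees no fixed positive exponent. As in [4], the algorithm does not depend on the norm, so the inner product may be tailored to the problem to make $\kappa$ small.

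The slow rate is a property of the iteration, and a relaxation in the spirit of Jones [12] removes it. Before each $y$-step, replace $x^k$ by $(1-s_k)x^k+s_kx^0$, where $s_k=2/(k+2)$. Comparison with $(1-s_k)x^k+s_kx^*$, as in (7), gives

$$
F(x^{k+1})\le(1-s_k)F(x^k)+\tfrac L2s_k^2R_0^2 .
$$

Provided the block minimizers exist, induction yields $F(x^k)\le2LR_0^2/(k+2)$ for $k\ge1$ in any Banach space.

Two exponents are determined here only up to a bounded factor. For general Banach spaces, the optimal exponent lies between $1/(1+4\sqrt\kappa)$ and $\vartheta(\kappa)$. For two Hilbertian blocks, both of condition number $\kappa$, it lies between $\vartheta(\kappa)$ and $2\sqrt\kappa/(1+\kappa)$. The latter two numbers coincide for $\kappa\le2$, and otherwise differ by a factor of at most $\sqrt2$. Whether a well-conditioned second block improves the exponent for $\kappa>2$ remains open.
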